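# A Plank Theorem for Cylinders with its Application to Maximum Margin Multiple Instance Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Maximum Margin Multiple Instance Clustering (M³IC)* groups $n$ bags in $\mathbb R^d$ by seeking linear scores under which every bag has an instance with a large margin. This paper asks how much margin is available when no underlying concept is assumed to exist. Suppose that each bag contains $m$ well-conditioned instances of length $\Omega(\sqrt d)$, and that the $m$-th empirical moment of their projections is bounded in every direction. For $m=2$, whitening these instances gives the second condition. We prove that, for a fixed number of clusters, *every* weight matrix is within distance $\varepsilon$ of one whose margin on *all* bags is $\Omega(\varepsilon(d/n)^{1/m})$. The data need not be random. For fixed $m$ and large $n/d$, with $n\le e^{d/64}$, Gaussian noise has no larger margin, up to a logarithmic factor. The result follows from an extension of Bang's plank lemma to cylinders with bases of any dimension, with an absolute constant. We also show that cylinders with planar bases covering the unit ball have total base area $\Omega(1)$ if their directions are isotropic, and $\Omega(d^{-1/2})$ in general. The proofs establish existence and do not give a polynomial time algorithm.

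**Index Terms**—Multiple Instance Clustering, Maximum Margin, Plank Problem, Cylinder Covering, Polynomial Method

## 1 INTRODUCTION

In multiple instance learning, each pattern is a *bag* of *instances*, such as the regions of an image or the passages of a document, and only some instances are relevant. Multiple instance clustering must find both the relevant instances and the groups without labels. Zhang, Wang, Si and Li [1] proposed to do so by the maximum margin principle. Their framework, M³IC, gives a bag the margin of its most discriminative instance, and looks for weights under which all bags have large margins.

This approach relies on a large margin being evidence of a common concept. However, a bag may use any of its instances as a witness, so it has several chances to be far from the decision boundary. Some margin is therefore available whether or not concepts exist. To interpret a solution of M³IC, one needs to know how large this free margin is, and whether it singles out any particular clustering rule.

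For bags with one instance, the answer comes from Bang's solution of the plank problem [2]. On $n\ge d$ whitened points of length about $\sqrt d$, it gives a margin of order $d/n$. For a bag with $m$ independent instances, the weights with a small margin form a *cylinder* with an $m$-dimensional base. Bang's lemma can use only one of the $m$ instances. A random hyperplane uses all of them, but it needs a union bound over the bags and gives only $n^{-1/m}$.

This paper proves a form of Bang's lemma for cylinders with bases of any dimension (Theorem 1). For bags with $m$ well-conditioned instances and bounded directional moments, it gives the margin $(d/n)^{1/m}$, up to a factor depending on these bounds and on the number of clusters (Theorem 2). A second instance in each bag thus raises the guaranteed margin from $d/n$ to $\sqrt{d/n}$. Moreover, an $\varepsilon$ fraction of this margin is available within distance $\varepsilon$ of every weight matrix. Under these assumptions, a margin of this order identifies no clustering rule. Gaussian bags show that the exponent $1/m$ is correct (Theorem 11).

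The method also applies to a question of convex geometry. It has been conjectured that cylinders with planar bases covering the Euclidean unit ball have total base area at least $\pi$ [3], [4]. We prove this up to an absolute constant when the directions of the cylinders are isotropic. For arbitrary directions, we improve the order $1/d$ given by surface measure to $1/\sqrt d$ (Corollary 10). The conjecture itself is not settled here.

## 2 RELATED WORKS

### 2.1 Multiple Instance Learning and Clustering

Multiple instance learning originates in [5]. Andrews et al. [6] defined the margin of a labeled bag through a witness instance, and Sabato and Tishby [7] bounded the effect of the bag size on sample complexity. For unlabeled bags, [8] clusters by Hausdorff distances. The M³IC framework [1] extends the witness margin to clustering and computes local solutions of a relaxation. Its analysis concerns the optimization method, and leaves aside the size of the attainable margin.

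### 2.2 Maximum Margin Clustering

Maximum margin clustering was introduced in [9]. Karnin et al. [10] proved hardness results for it and gave a randomized algorithm that achieves a good margin on most points. For random data, the number of constraints that can be met at a given margin is the subject of capacity theory, following Gardner [11]. Our lower bound is a capacity statement for deterministic data, and it holds for every bag.

### 2.3 Coverings by Planks and Cylinders

Bang's lemma [2] implies that planks with unit normals $u_i$ and half-widths $t_i$ cover no ball of radius greater than $\max_{\|v\|=1}\sum_i t_i|u_i^Tv|$. Ball [12] proved that if centered complex planks of radii $t_i$ cover the complex unit ball, then $\sum_i t_i^2\ge1$. Complex planks are cylinders with planar bases, but all their base planes respect one complex structure. Kadets [13] showed that the analogous statement for three-dimensional bases fails in Hilbert space.

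Bezdek and Litvak [14] studied general cylinder coverings by volume arguments. The conjecture mentioned above is the case of planar bases in [3, Problem 3.4] and [4, Conjecture 8.4]. More recently, Zhao [15], Ortega-Moreno [16], and Glazyrin, Karasev and Polyanskii [17] proved plank theorems by showing that a maximizer of a polynomial is far from its zeros. We use that idea as well.

## 3 THE PROPOSED METHOD

### 3.1 Problem Statement

Let $B_1,\dots,B_n\subset\mathbb R^d$ be bags, and let $W=[w_1,\dots,w_k]$ contain the weights of $k\ge2$ clusters. For an instance $x$, let $\operatorname{gap}_W(x)$ be the largest of the scores $w_p^Tx$ minus the second largest. The *bag margin* of [1] is
$$BM_i(W)=\max_{x\in B_i}\operatorname{gap}_W(x).$$
Before a balance constraint is added, M³IC is the problem
$$\min_{W,\ \xi_i\ge0}\ \frac12\|W\|_F^2+\frac Cn\sum_{i=1}^n\xi_i\qquad\text{s.t.}\quad BM_i(W)\ge1-\xi_i,\quad i=1,\dots,n. \tag{1}$$
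We study how large $\min_iBM_i(W)$ can be made when $W$ is confined to a given ball. Balance is discussed in Section 3.5.1.

Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm, logarithms are natural, and $K=2000$. We have not optimized this constant.

### 3.2 Motivation

Let $k=2$ and $w=w_1-w_2$. A bag has margin at most $\gamma$ exactly when $|w^Tx|\le\gamma$ for all its instances. So we seek a point outside $n$ cylinders. If a random point falls in each cylinder with probability $p$, the union bound requires $np<1$. Since there are $d$ degrees of freedom, one hopes that $np\lesssim d$ suffices.

We construct an exponential sum with small frequencies that vanishes along the axes of all the cylinders. A maximizer of its weighted modulus then avoids them. If the vanishing conditions are counted in the usual way, each cylinder removes a fraction of order $p$ of the available dimensions, and the condition $np\lesssim1$ returns.

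The main step is to show that these losses can be multiplied instead of added. A fraction $e^{-O(np)}$ of the dimensions then survives. A loss of $e^{-O(d)}$ is affordable, because doubling the range of frequencies gains a factor $2^d$.

### 3.3 Formulation

A *cylinder* with parameters $(m,\ell,t)$ is a set
$$Z=\{w\in\mathbb R^d:\ \operatorname{dist}(U^Tw,\,T)\le t\}.$$
Here $t>0$, the matrix $U\in\mathbb R^{d\times m}$ satisfies $U^TU\succeq I$, and $T\subset\mathbb R^m$ is a product of $m$ nonempty sets, each containing at most $\ell$ real numbers. If $\ell=1$ and $U^TU=I$, then $Z$ is the $t$-neighborhood of an affine subspace of codimension $m$, and we call it *round*. The case $\ell>1$ is needed for more than two clusters.

Define
$$\Psi_m(s)=\begin{cases}s^m,&0\le s\le1,\\ 1+m(s-1),&s\ge1.\end{cases}$$
This function is convex and increasing. It satisfies $\Psi_m(s)\le\min\{s^m,ms\}$, and $\Psi_m(s)\ge ms/2$ for $s\ge2$.

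**Theorem 1:** Let $Z_1,\dots,Z_n\subset\mathbb R^d$ be cylinders with matrices $U_i$ and parameters $(m_i,\ell_i,t_i)$. Suppose that $R>0$ satisfies
$$\sum_{i=1}^n\Psi_{m_i}\!\left(\frac{K\,d\,\ell_i\,t_i\,\|U_i^Tv\|}{m_i\,R}\right)\le d\qquad\text{for every unit vector }v. \tag{2}$$
Then every closed ball of radius $R$ contains a point outside $Z_1\cup\dots\cup Z_n$.

The proof occupies Section 3.4. For round cylinders with $m_i=1$, the dimension cancels in (2), and the theorem becomes the consequence of Bang's lemma quoted in Section 2.3, up to the factor $K$.

To apply it, select $m$ instances from each bag and place them in the columns of $X_i\in\mathbb R^{d\times m}$. The other instances are arbitrary. We assume that, for some $\sigma>0$,
$$X_i^TX_i\succeq\sigma^2d\,I,\qquad i=1,\dots,n. \tag{3}$$
Orthogonal instances of length $\sqrt d$ have $\sigma=1$. Some such condition is necessary, since copies of one instance add nothing to a bag margin.

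Let $q_i(v)=\|X_i^Tv\|/\sqrt m$. The *spread* $\rho$ of the selected instances is the least positive number such that
$$\sum_{i=1}^n\Psi_m\big(q_i(v)/\rho\big)\le d\qquad\text{for every unit vector }v. \tag{4}$$

**Theorem 2:** Assume (3). For every $W^0\in\mathbb R^{d\times k}$ and every $\varepsilon>0$, there is a $W$ with $\|W-W^0\|_F\le\varepsilon$ and
$$\min_iBM_i(W)\ \ge\ \gamma:=\frac{\sigma^2\,\varepsilon}{K\,k^{5/2}\,\rho}. \tag{5}$$
In particular, if $\frac1n\sum_iq_i(v)^m\le L^m$ for all unit vectors $v$, then
$$\min_iBM_i(W)\ \ge\ \frac{\sigma^2\,\varepsilon}{K\,k^{5/2}L}\left(\frac dn\right)^{1/m}. \tag{6}$$

*Proof:* Let $h\in\mathbb R^k$ have entries $h_p=p-(k+1)/2$, so that $\|h\|\le k^{3/2}$. We take $W=W^0+wh^T$ with $\|w\|\le R:=\varepsilon/k^{3/2}$.

For an instance $x$, the $k$ scores are affine functions of $s=w^Tx$ whose slopes differ pairwise by at least one. Their upper envelope has between $1$ and $k-1$ breakpoints, which do not depend on $w$. If $\operatorname{gap}_W(x)\le\gamma$, the two highest lines cross within distance $\gamma$ of $s$. The highest line ceases to be the unique maximum at or before this crossing. Hence $s$ is within $\gamma$ of a breakpoint.

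It follows that $BM_i(W)\le\gamma$ places $w$ in a cylinder with
$$U_i=\frac{X_i}{\sigma\sqrt d},\qquad \ell_i=k-1,\qquad t_i=\frac{\gamma\sqrt m}{\sigma\sqrt d}.$$
The argument of $\Psi_m$ in (2) is then $K(k-1)\gamma q_i(v)/(\sigma^2R)$, which is at most $q_i(v)/\rho$. So (4) implies (2), and Theorem 1 gives (5). Finally, $\Psi_m(s)\le s^m$ shows that $\rho\le L(n/d)^{1/m}$, which gives (6). ∎

For $m=2$, the moment condition says that the second moment matrix of the selected instances is at most $L^2I$. It holds with $L=1$ when they are whitened.

### 3.4 Construction of an Uncovered Point

#### 3.4.1 Relaxation to Exponential Sums

Fix the ball in question. Perturb each $U_i$ to a rational matrix that still satisfies $U_i^TU_i\succeq I$, and increase $t_i$ slightly, so that the new cylinder contains the part of the old one inside the ball. These changes can be arbitrarily small. We may therefore assume that all $U_i$ are rational and that (2) holds with $1.1d$ on the right.

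Choose rational numbers $\omega_i$ with
$$\pi\sqrt{m_i}/t_i\le\omega_i\le4\sqrt{m_i}/t_i.$$
Choose a positive integer $N$ such that the columns of every $\omega_iU_i$ lie in the lattice $\mathcal L=N^{-1}\mathbb Z^d$. Let $\mathcal R$ be the ring of finite sums
$$f(z)=\sum_{a\in\mathcal L}c_a\,e^{a^Tz},\qquad z\in\mathbb C^d,\quad c_a\in\mathbb C.$$
It is a ring of Laurent polynomials, so it has no zero divisors. Write $\operatorname{supp}f=\{a:c_a\ne0\}$.

Let $T_i$ be the product set that defines $Z_i$, and put
$$\Gamma_i=\Big\{z\in\mathbb C^d:\ U_i^Tz\in T_i+\tfrac{2\pi\sqrt{-1}}{\omega_i}\,\mathbb Z^{m_i}\Big\}.$$
If $\operatorname{Re}z\in Z_i$, then $U_i^Tz$ is within $(t_i^2+m_i\pi^2/\omega_i^2)^{1/2}\le\sqrt2\,t_i$ of the discrete set in this definition. The right inverse $U_i(U_i^TU_i)^{-1}$ of $U_i^T$ has norm at most one. Therefore
$$\operatorname{Re}z\in Z_i\quad\Longrightarrow\quad\operatorname{dist}(z,\Gamma_i)\le\sqrt2\,t_i. \tag{7}$$

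A *certificate* is a pair $(f,M)$, where $M$ is a positive integer and $f\in\mathcal R\setminus\{0\}$ vanishes to order at least $6Mt_i^2$ at every point of $\Gamma_i$, for every $i$.

**Lemma 3:** If a certificate $(f,M)$ satisfies $\operatorname{diam}(\operatorname{supp}f)\le MR$, then no closed ball of radius $R$ is covered by the cylinders.

*Proof:* After multiplying $f$ by a single exponential, we may assume that all its frequencies have norm at most $MR$. Let $g$ be the center of the ball. The function
$$|f(z)|\exp\big(-M\|\operatorname{Re}z-g\|^2/2\big)$$
is periodic in each coordinate of $\operatorname{Im}z$ and tends to zero as $\|\operatorname{Re}z\|\to\infty$. It therefore attains a positive maximum at some $z_0$. Put $w=\operatorname{Re}z_0$.

We first show that $w$ is in the ball. Let $H(x)=\max_{\operatorname{Re}z=x}\log|f(z)|$. For a real unit vector $v$ and a point $z$ with $\operatorname{Re}z=x$, the function $e^{-MR\zeta}f(z+\zeta v)$ is bounded on $\operatorname{Re}\zeta\ge0$. On the imaginary axis its modulus is at most $e^{H(x)}$. By the Phragmén–Lindelöf principle, the same bound holds on the half-plane. Thus $H$ is $MR$-Lipschitz. Since $w$ maximizes $H(x)-M\|x-g\|^2/2$, a small move toward $g$ shows that $\|w-g\|\le R$.

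Next, suppose that $f$ vanishes to order $\mu\ge1$ at $z_0+r\eta$, where $r>0$ and $\eta\in\mathbb C^d$ is a unit vector. Consider the entire function
$$\varphi(\zeta)=\frac{f(z_0+\zeta\eta)}{f(z_0)}\,e^{-M\zeta\,\eta^T(w-g)}.$$
It has $\varphi(0)=1$, and the maximality of $z_0$ gives
$$|\varphi(\zeta)|\le e^{M\|\operatorname{Re}(\zeta\eta)\|^2/2}\le e^{M|\zeta|^2/2}.$$
Put $r_0=\sqrt{\mu/M}$. If $r<r_0$, Jensen's formula on the circle of radius $r_0$ gives $\mu\log(r_0/r)\le\mu/2$. So in all cases $r^2\ge\mu/(eM)$.

Every point of $\Gamma_i$ is therefore at squared distance at least $(6/e)t_i^2>2t_i^2$ from $z_0$. By (7), $w\notin Z_i$. ∎

#### 3.4.2 Dual Form

The diameter of a set is its largest width. The next lemma replaces this maximum by an average. For a nonempty finite set $S\subset\mathbb R^d$ and a finite measure $\nu$ on the unit sphere, define
$$\operatorname{wid}_S(v)=\max_{a,a'\in S}v^T(a-a'),\qquad \mathcal E_\nu(S)=\int\operatorname{wid}_S(v)\,d\nu(v).$$
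We call $\mathcal E_\nu$ the *energy*. It is translation invariant, positively homogeneous, monotone under inclusion, and additive under Minkowski sums.

**Lemma 4:** Let $0<R'<R$. Suppose that for every probability measure $\nu$ with full support on the sphere, some certificate satisfies $\mathcal E_\nu(\operatorname{supp}f)\le MR'$. Then some certificate satisfies $\operatorname{diam}(\operatorname{supp}f)\le MR$.

*Proof:* Let $\mathcal W$ be the set of continuous functions on the sphere that dominate $\operatorname{wid}_{\operatorname{supp}f}/M$ for some certificate $(f,M)$. If $(f_1,M_1)$ and $(f_2,M_2)$ are certificates, so is $(f_1^{M_2}f_2^{M_1},\,2M_1M_2)$. The support of a product lies in the sum of the supports. Hence $\mathcal W$ is closed under midpoints, and its uniform closure is convex.

If the conclusion fails, this closure is disjoint from the open convex set $\{\phi:\max\phi<R\}$. The Hahn–Banach theorem gives a nonzero continuous functional separating them. It is bounded above on the open set, so it is positive. After normalization, it is a probability measure $\nu$ with $\int\phi\,d\nu\ge R$ for all $\phi\in\mathcal W$.

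The functions in $\mathcal W$ are nonnegative. Mixing $\nu$ with a small amount of uniform measure therefore gives a probability measure with full support for which all these integrals exceed $R'$. This contradicts the hypothesis. ∎

#### 3.4.3 Adding One Cylinder

Fix a finite measure $\nu$ with full support, and write $\mathcal E=\mathcal E_{\nu/M}$. Then $|b|_*:=\mathcal E(\{0,b\})$ is a norm on $\mathbb R^d$. For a nonzero ideal $\mathcal I\subset\mathcal R$, define
$$\Phi(\mathcal I)=\max_V\big[\log\dim V-\mathcal E(\operatorname{supp}V)\big]. \tag{8}$$
Here $V$ ranges over the nonzero finite-dimensional subspaces of $\mathcal I$, and $\operatorname{supp}V$ is the union of the supports of its elements.

The maximum exists. Indeed, $\dim V\le|\operatorname{supp}V|$, which grows at most polynomially with the diameter of the support, while the energy grows at least linearly. Supports of bounded diameter form finitely many translation classes, so they give only finitely many values in (8).

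Consider one cylinder and omit its index. Let $b_1,\dots,b_m\in\mathcal L$ be the columns of $\omega U$. For $\tau\in T$, put
$$y_j(z)=e^{b_j^Tz-\omega\tau_j}-1,\qquad \Gamma_\tau=\{z:y_1(z)=\dots=y_m(z)=0\}.$$
Then $\Gamma=\bigcup_{\tau\in T}\Gamma_\tau$. The following lemma is the main step. Its bound does not depend on the conditions already imposed through $\mathcal I$.

**Lemma 5:** Suppose that $p:=\prod_{j=1}^m(e|b_j|_*)\le1/2$. Let $\mathcal I$ be a nonzero ideal and $\mu$ a positive integer. The elements of $\mathcal I$ that vanish to order at least $\mu$ on $\Gamma_\tau$ form a nonzero ideal $\mathcal I'$, and
$$\Phi(\mathcal I')\ge\Phi(\mathcal I)-2p\binom{\mu+m-1}{m}.$$

*Proof:* Let $D=\omega^{-1}U(U^TU)^{-1}$. For $z\in\Gamma_\tau$ and $\zeta\in\mathbb C^m$, expand
$$f(z+D\zeta)=\sum_{\alpha\in\mathbb N^m}f_\alpha(z)\,\zeta^\alpha.$$
In these coordinates $y_j=e^{\zeta_j}-1$. The set $\Gamma_\tau$ is a union of translates of the complex kernel of $U^T$, and the columns of $D$ span a complement of that kernel. Thus $f$ vanishes to order at least $\mu$ on $\Gamma_\tau$ exactly when $f_\alpha\equiv0$ on $\Gamma_\tau$ for all $|\alpha|<\mu$.

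Order $\mathbb N^m$ by total degree, breaking ties lexicographically. This order $\prec$ is preserved by addition. Put
$$\mathcal I_\alpha=\{f\in\mathcal I:\ f_\kappa\equiv0\text{ on }\Gamma_\tau\text{ for all }\kappa\prec\alpha\}.$$
Each $\mathcal I_\alpha$ is an ideal, and $\mathcal I_0=\mathcal I$. Let $\alpha^+$ be the successor of $\alpha$. We show that if $\mathcal I_\alpha\ne0$, then $\mathcal I_{\alpha^+}\ne0$ and
$$\Phi(\mathcal I_{\alpha^+})\ge\Phi(\mathcal I_\alpha)+\log(1-p). \tag{9}$$

Let $V$ attain $\Phi(\mathcal I_\alpha)$. Write $V=V^+\oplus V^-$ with $V^+=V\cap\mathcal I_{\alpha^+}$. If $V^-=0$, then (9) is immediate. Otherwise, note that $f\mapsto f_\alpha$ is injective on $V^-$. Put $N_j=\lfloor1/|b_j|_*\rfloor$ and
$$\widetilde V=\sum_{\beta:\ 0\le\beta_j\le N_j}y^\beta\,V^-\ \subset\ \mathcal I_\alpha.$$

This sum is direct. To see this, take $g^{(\beta)}\in V^-$, not all zero, and let $\beta_0$ be the least index with $g^{(\beta_0)}\ne0$. The least monomial of $y^\beta$ is $\zeta^\beta$, with coefficient one, and all monomials of $g^{(\beta)}$ have index at least $\alpha$. The coefficient of $\zeta^{\alpha+\beta_0}$ in $\sum_\beta y^\beta g^{(\beta)}$ is therefore $g^{(\beta_0)}_\alpha$, which is not identically zero. Hence
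$$\dim\widetilde V=\dim V^-\prod_j(N_j+1)\ \ge\ \frac{\dim V^-}{\prod_j|b_j|_*}.$$

Also $\operatorname{supp}\widetilde V\subset\operatorname{supp}V+\sum_j\{0,b_j,\dots,N_jb_j\}$, so
$$\mathcal E(\operatorname{supp}\widetilde V)\le\mathcal E(\operatorname{supp}V)+m.$$
The optimality of $V$ now gives $\dim\widetilde V\le e^m\dim V$, and therefore $\dim V^-\le p\dim V$. So $\dim V^+\ge(1-p)\dim V$, and using $V^+$ in (8) proves (9).

There are $\binom{\mu+m-1}{m}$ indices with $|\alpha|<\mu$, and $\log(1-p)\ge-2p$. The lemma follows. ∎

There are now two ways to handle a cylinder: pass to a smaller ideal, or multiply by an explicit factor.

**Lemma 6:** Put $\vartheta_i=\int\|U_i^Tv\|\,d\nu(v)$. For all sufficiently large $M$, depending only on $\nu$ and the cylinders, the following hold for each $i$.

(a) Passing from any nonzero ideal to its elements that vanish to order at least $6Mt_i^2$ on $\Gamma_i$ gives a nonzero ideal, and decreases $\Phi$ by at most
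$$2\,(207\,\ell_it_i\vartheta_i/m_i)^{m_i}.$$

(b) Some nonzero $f_i\in\mathcal R$ vanishes to this order on $\Gamma_i$ and satisfies $\mathcal E(\operatorname{supp}f_i)\le28\,\ell_it_i\vartheta_i$.

*Proof:* Omit the index $i$. By the Cauchy–Schwarz inequality,
$$\frac1m\sum_j|b_j|_*=\frac{\omega}{mM}\int\|U^Tv\|_1\,d\nu\le\frac{4\vartheta}{Mt}. \tag{10}$$
The arithmetic–geometric mean inequality gives $p\le(4e\vartheta/(Mt))^m$. Let $\mu=\lceil6Mt^2\rceil$. For large $M$ we have $p\le1/2$ and $\mu+m\le7Mt^2$, so
$$\binom{\mu+m-1}{m}\le(7eMt^2/m)^m.$$
Apply Lemma 5 once for each of the at most $\ell^m$ points $\tau\in T$. Since $28e^2<207$, this proves (a).

For (b), choose $j$ minimizing $|b_j|_*$. Take the product of $(e^{b_j^Tz-\omega s}-1)^\mu$ over the at most $\ell$ values $s$ of the $j$-th coordinate on $T$. It has the required zeros. By (10), its energy is at most $\ell\mu|b_j|_*\le28\ell t\vartheta$. ∎

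#### 3.4.4 Halving the Frequencies

A bound on the loss in $\Phi$ gives a bound on the energy.

**Lemma 7:** If $\Phi(\mathcal I)\ge\Phi(\mathcal R)-\delta$, then some nonzero $f\in\mathcal I$ satisfies
$$\mathcal E(\operatorname{supp}f)\le2\delta+2d\log2.$$

*Proof:* Let $V$ attain $\Phi(\mathcal I)$, and put $S=\operatorname{supp}V$. Since $\dim V\le|S|$, we have $\log|S|-\mathcal E(S)\ge\Phi(\mathcal R)-\delta$.

One coset of $2\mathcal L$ contains at least $2^{-d}|S|$ points of $S$. Translate these points into $2\mathcal L$ and divide them by two. The resulting subset of $\mathcal L$ has energy at most $\mathcal E(S)/2$. Using the span of its exponentials in (8) gives
$$\Phi(\mathcal R)\ \ge\ \log|S|-d\log2-\tfrac12\mathcal E(S)\ \ge\ \Phi(\mathcal R)-\delta-d\log2+\tfrac12\mathcal E(S).$$
So any nonzero $f\in V$ satisfies the bound. ∎

#### 3.4.5 Completion of the Proof

*Proof of Theorem 1:* Let $\nu_0$ be a probability measure with full support. Take $\nu=(4d/R)\nu_0$, and let $M$ be large enough for Lemma 6. Put
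$$s_i=\frac{500\,\ell_it_i\vartheta_i}{m_i}=\int\frac{K\,d\,\ell_it_i\|U_i^Tv\|}{m_iR}\,d\nu_0(v).$$
Convexity and the perturbed form of (2) give $\sum_i\Psi_{m_i}(s_i)\le1.1d$.

Starting from $\mathcal R$, apply Lemma 6(a) to each cylinder with $s_i\le2$. Such a cylinder decreases $\Phi$ by at most
$$2(s_i/2)^{m_i}=2\Psi_{m_i}(s_i/2)\le\Psi_{m_i}(s_i).$$
Choose an element of the resulting ideal by Lemma 7. Then multiply it by the factor $f_i$ of Lemma 6(b) for each cylinder with $s_i>2$. Such a factor adds energy at most
$$28m_is_i/500\le\Psi_{m_i}(s_i).$$
We obtain a certificate $(f,M)$ with
$$\frac{4d}{MR}\,\mathcal E_{\nu_0}(\operatorname{supp}f)\le2\sum_i\Psi_{m_i}(s_i)+2d\log2\le3.6\,d.$$
Thus Lemma 4 applies with $R'=0.9R$, and Lemma 3 gives the uncovered point. ∎

### 3.5 Discussion

#### 3.5.1 Properties

The first consequence concerns the M³IC objective.

**Corollary 8:** Assume (3), and let $0<\varepsilon<1$. For every nonzero $W^0$, problem (1) has a feasible $W$ with all slacks zero, at angle at most $\arcsin\varepsilon$ from $W^0$, whose objective value is at most
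$$2K^2k^5\rho^2/(\sigma^4\varepsilon^2).$$

*Proof:* Normalize $\|W^0\|_F=1$, apply Theorem 2, and divide the resulting matrix by $\gamma$. The new matrix has norm at most $2/\gamma$. ∎

For fixed $k$, $\sigma$ and $L$, this value is $O(\varepsilon^{-2}(n/d)^{2/m})$, whatever the value of $C$. If $m\ge\log(n/d)$, it is $O(\varepsilon^{-2})$ near every direction.

The relaxed balance constraint [1, Eq. (6)] does not remove these solutions. It depends on $W$ only through $W^T\bar x$, where $\bar x$ is the sum of the bag means. Suppose that $\bar x\ne0$ and that the hypotheses of Theorem 2 hold for the instances projected onto $\bar x^\perp$, with $d-1$ in place of $d$. The same proof then chooses $w\in\bar x^\perp$, so $W^T\bar x=(W^0)^T\bar x$. In particular, exact balance survives both the perturbation and the rescaling in Corollary 8. We make no such claim for the witness-weighted balance constraint in [1, Eq. (4)].

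For planar bases, the method also gives a bound with no assumption on the directions.

**Theorem 9:** Round cylinders in $\mathbb R^d$ with $m_i=2$ and radii $t_i$ cover no closed ball of radius
$$R\ge K\,d^{1/4}\Big(\sum_it_i^2\Big)^{1/2}.$$
Consequently, if (3) holds with $m=2$, then Theorem 2 also holds with $\gamma=\sigma\varepsilon d^{1/4}/(2Kk^{5/2}\sqrt n)$, regardless of the spread.

*Proof:* See Appendix A.

**Corollary 10:** Suppose that the unit ball of $\mathbb R^d$ is covered by finitely many sets $\{w:P_iw\in A_i\}$. Here $P_i$ is the orthogonal projection onto a two-dimensional subspace, and $A_i$ is a measurable subset of that subspace with finite area $a_i$. Then
$$\Big\|\sum_ia_iP_i\Big\|\ge\frac{4\pi}{K^2d}\qquad\text{and}\qquad\sum_ia_i\ge\frac{\pi}{K^2\sqrt d}.$$
If the directions are *isotropic*, meaning that $\sum_ia_iP_i$ is a multiple of the identity, then $\sum_ia_i\ge2\pi/K^2$.

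*Proof:* Cover each $A_i$ by countably many open discs of total area at most $a_i+\eta$. By compactness, finitely many of the corresponding round cylinders cover the ball. Condition (2) must fail for them with $R=1$. Since $\Psi_2(s)\le s^2$, some unit vector $v$ satisfies
$$\frac{K^2d^2}{4\pi}\sum_i(a_i+\eta)\|P_iv\|^2>d.$$
Letting $\eta\to0$ gives the first inequality. The second follows in the same way from Theorem 9. In the isotropic case, taking traces gives $\|\sum_ia_iP_i\|=\frac2d\sum_ia_i$. ∎

#### 3.5.2 Relationship with Prior Work

Lemma 3 adapts the principle of [15], [16], [17] that a maximizer is far from the zero set. The Gaussian weight plays the role of the quadratic form in Bang's argument. For real or complex planks, a suitable function is a product with one factor per plank. A real cylinder with $m\ge2$ gives a complex set of codimension $m$, and such a product would use only one of its $m$ equations.

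High-order vanishing is standard in the polynomial method [18], and the conditions imposed by multiple linear subspaces are counted in [19]. The observation that leading monomials of an ideal remain leading monomials after multiplication is also classical. Nie and Wang [20] combined it with a correlation inequality over finite fields.

To our knowledge, the potential (8) and its use in Lemmas 5 and 7 are new. They allow a total loss of order $d$, where a direct dimension count allows a loss of order one. Lemma 4 then turns a bound on average widths into a bound on Euclidean distance.

## 4 SHARPNESS

### 4.1 Gaussian Bags

Bags of pure noise contain no concept, so they are a natural test of Theorem 2.

**Theorem 11:** Let each bag consist of $m$ instances, all drawn independently from $N(0,I_d)$. Suppose that $m\le d/16$ and $3d\le n\le e^{d/64}$. For each fixed $k\ge2$, the following hold with probability at least $1-4e^{-d/64}$.

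(a) Condition (3) holds with $\sigma=1/2$, and $\rho\le620\,(n/d)^{1/m}$.

(b) If $\gamma_0:=3\big(32km\,\tfrac dn\log\tfrac nd\big)^{1/m}\le1$, then every $W$ with $\|W\|_F\le1$ satisfies $\min_iBM_i(W)\le3\gamma_0$.

*Proof:* See Appendix B.

For fixed $k$, in the range of part (b), the bound (5) with $W^0=0$ is therefore tight up to a factor $O((\log(n/d))^{1/m})$. In other words, any data set with the conditioning and spread of Gaussian noise has, up to this factor, at least the margin of that noise. Table 1 compares the bounds.

| Argument | Order of the margin |
|---|---|
| Bang's lemma, using one instance per bag | at least $d/n$ |
| Random weights and a union bound | at least $n^{-1/m}$ |
| Theorem 2 | at least $(d/n)^{1/m}$ |
| Gaussian bags, in the range of Theorem 11(b) | at most $((d/n)\log(n/d))^{1/m}$ |

TABLE 1. Margins at unit norm for $k=2$ and fixed $m$. The lower bounds assume that $\sigma$ and $L$ are constants.

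### 4.2 Bags with Two Instances

For $m=k=2$, a deterministic example removes the logarithm. Let $d$ be divisible by three, and split $\mathbb R^d$ into three-dimensional coordinate blocks. In each block choose $n'$ unit vectors such that every unit vector of the block is within $O(1/\sqrt{n'})$ of one of them. For each chosen vector, form a bag of two orthogonal instances of length $\sqrt d$ that lie in the block and are perpendicular to it.

This gives $n=n'd/3$ bags with $\sigma=1$ and $L^2\le3/2$. If $\|W\|_F\le1$, then $w_1-w_2$ has norm at most $\sqrt{6/d}$ in some block. One bag of that block has margin $O(1/\sqrt{n'})=O(\sqrt{d/n})$. So (6) is tight up to an absolute constant in this case.

## 5 CONCLUSIONS

We have extended Bang's lemma to cylinders with bases of any dimension. For a fixed number of clusters, bags with $m$ well-conditioned instances and bounded directional moments always have a margin of order $(d/n)^{1/m}$, and an $\varepsilon$ fraction of it is available within distance $\varepsilon$ of any weight matrix. On such data, a margin must exceed this order before it can, by itself, be evidence of a common concept.

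Two questions remain. Our construction uses spaces of exponential dimension, and we do not know whether the same margin can be found in polynomial time. We also do not know whether the factor $d^{1/4}$ in Theorem 9 can be removed. Removing it would prove the cylinder conjecture for planar bases, up to a constant, without isotropy.

## APPENDIX A
## PROOF OF THE BOUND FOR ARBITRARY DIRECTIONS

*Proof of Theorem 9:* Put $Q=\sum_it_i^2$. Make the rational perturbation of Section 3.4.1 so small that $\|U_i\|\le1.1$ and each radius grows by a factor of at most $1.1$.

Let $\nu_0$ be a probability measure with full support, and let $\nu_1$ be the uniform probability measure on the sphere. Set
$$r=200\,d^{1/4}\sqrt Q,\qquad\lambda=\frac{\sqrt{d/2}}{r},\qquad\nu=\lambda\nu_0+\frac d{2r}\,\nu_1.$$
The energy $\mathcal E_{\nu/M}$ splits as $\mathcal E^0+\mathcal E^1$, where $\mathcal E^0=\frac\lambda M\mathcal E_{\nu_0}$ and $\mathcal E^1=\frac d{2rM}\mathcal E_{\nu_1}$.

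Since $\int\|U_i^Tv\|\,d\nu_1\le1.1\sqrt{2/d}$, we have $\vartheta_i\le2.2\lambda$. Apply Lemma 6(a) to all the cylinders. The resulting ideal $\mathcal I$ satisfies
$$\Phi(\mathcal I)\ge\Phi(\mathcal R)-\delta,\qquad\delta=2\cdot251^2\lambda^2Q. \tag{11}$$

We replace Lemma 7 by a comparison with a ball. Let $\kappa_d$ be the volume of the unit ball, and put $G=\log(\kappa_d(NrM)^d)$. All $o(1)$ terms below refer to $M\to\infty$. The centered ball of radius $rM$ contains $e^{G+o(1)}$ points of $\mathcal L$, and their width in every direction is at most $2rM$. Hence
$$\Phi(\mathcal R)\ge G-d-2\lambda r-o(1). \tag{12}$$

Urysohn's inequality [21] states that a convex body of mean width $\bar w$ has volume at most $\kappa_d(\bar w/2)^d$. For a finite nonempty $S\subset\mathcal L$, apply it to $\operatorname{conv}S+[0,1/N]^d$, whose volume is at least $|S|N^{-d}$. With $x=(\mathcal E_{\nu_1}(S)+\sqrt d/N)/(2rM)$, we obtain
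$$\log|S|-\mathcal E^1(S)\le G+d\log x-dx+o(1)\le G-d+o(1), \tag{13}$$
uniformly in $S$.

Take $S=\operatorname{supp}V$, where $V$ attains $\Phi(\mathcal I)$. Combining (11)–(13) gives $\mathcal E^0(S)\le2\lambda r+\delta+o(1)$. For large $M$, any nonzero $f\in V$ therefore gives a certificate with
$$\frac{\mathcal E_{\nu_0}(\operatorname{supp}f)}M\le2r+\frac{\sqrt2\cdot251^2\sqrt d\,Q}{r}+o(1)\le900\,d^{1/4}\sqrt Q.$$
Lemmas 4 and 3 prove the covering statement.

For the statement on margins, follow the proof of Theorem 2. The vectors $w$ with $BM_i(W)\le\gamma$ lie in at most $(k-1)^2$ round cylinders of radius $\sqrt2\gamma/(\sigma\sqrt d)$. For the stated $\gamma$, the radius $R=\varepsilon/k^{3/2}$ satisfies the covering bound. ∎

## APPENDIX B
## PROOF OF THE BOUNDS FOR GAUSSIAN BAGS

*Proof of Theorem 11:* We use two standard facts. First, for an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events
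$$s_{\min}<\sqrt a-\sqrt b-u,\qquad s_{\max}>\sqrt a+\sqrt b+u$$
has probability at most $e^{-u^2/2}$ [22]. Second, let $F$ be the standard normal distribution function. If a set has standard Gaussian measure $F(a)$, then its $u$-neighborhood has measure at least $F(a+u)$ [23].

*(a)* Take $u=\sqrt d/4$ in the first fact. Condition (3) with $\sigma=1/2$ fails with probability at most $ne^{-d/32}\le e^{-d/64}$.

Put $\lambda=(d/n)^{1/m}/(\sqrt2e^4)$, which is at most one. For a fixed unit vector $v$, write $q=q_i(v)$, so that $mq^2$ is chi-squared with $m$ degrees of freedom. We use $e^y\le1+ye^y$, the bound $\Psi_m(s)\le\min\{s^m,ms\}$, and $2q\le4+q^2/4$. They give
$$\mathbb E\,e^{\Psi_m(\lambda q)}\le1+\lambda^m\,\mathbb E\,e^{2mq}\le1+\lambda^me^{4m}2^{m/2}=1+d/n.$$
By independence and Markov's inequality, $J(v):=\sum_i\Psi_m(\lambda q_i(v))$ exceeds $4d$ with probability at most $e^{-3d}$.

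Take a $1/2$-net of the sphere with at most $5^d$ points. With probability at least $1-e^{-d}$, we have $J\le4d$ on the net. The convex hull of the net contains the ball of radius $1/2$. Since $J$ is convex and $J(0)=0$, it follows that $J(v/8)\le d$ for all unit vectors $v$. Thus $\rho\le8/\lambda\le620(n/d)^{1/m}$.

*(b)* Fix $W$ with $\|W\|_F\le1$. Let $D_c$ be the set of instances at which cluster $c$ has the unique highest score. These sets are disjoint. Each has Gaussian measure at most $1/2$, because $D_c\cap(-D_c)=\emptyset$.

Since $\|w_c-w_{c'}\|\le\sqrt2$, the $(\gamma_0/\sqrt2)$-neighborhood of $\{x\in D_c:\operatorname{gap}_W(x)>\gamma_0\}$ lies in $D_c$. Also $(\log F)'\ge\sqrt{2/\pi}$ on $(-\infty,0]$. Applying the second fact and summing over $c$, we get
$$\Pr[\operatorname{gap}_W(x)\le\gamma_0]\ge1-e^{-\gamma_0/\sqrt\pi}\ge\gamma_0/3.$$
So each bag has margin at most $\gamma_0$ with probability at least
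$$p=(\gamma_0/3)^m=32km\,\tfrac dn\log\tfrac nd.$$
By the Chernoff bound, at least $np/2$ bags do so, except with probability $e^{-np/8}$.

Put $\eta=\gamma_0\sqrt{p/(20m)}$, and take an $\eta$-net of the Frobenius unit ball with at most $(3/\eta)^{kd}$ points. Since $d/n\le p\le1$,
$$\log(3/\eta)\le\tfrac32\log(n/d)+\tfrac12\log(20m)\le3m\log(n/d).$$
As $np/8=4kmd\log(n/d)$, with probability at least $1-e^{-d}$ every net point has at least $np/2$ bags of margin at most $\gamma_0$. By the first fact, the matrix of all $nm$ instances has norm at most $3\sqrt{nm}$, also with probability at least $1-e^{-d}$.

Now let $\|W\|_F\le1$, and let $W'$ be a net point within distance $\eta$. The number of instances with $\|(W-W')^Tx\|>\gamma_0$ is at most
$$9nm\eta^2/\gamma_0^2<np/2.$$
Hence some bag with $BM_i(W')\le\gamma_0$ contains no such instance. On that bag every score changes by at most $\gamma_0$, so $BM_i(W)\le3\gamma_0$.

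The total failure probability in (a) and (b) is at most $e^{-d/64}+3e^{-d}\le4e^{-d/64}$. ∎

## REFERENCES

[1] D. Zhang, F. Wang, L. Si, and T. Li. Maximum margin multiple instance clustering with applications to image and text clustering. IEEE Transactions on Neural Networks, 22(5), 2011.

[2] T. Bang. A solution of the "plank problem". Proceedings of the American Mathematical Society, 2:990–993, 1951.

[3] K. Bezdek. Tarski's plank problem revisited. arXiv:0903.4637.

[4] A. Akopyan, R. Karasev, and F. Petrov. Bang's problem and symplectic invariants. arXiv:1404.0871.

[5] T. G. Dietterich, R. H. Lathrop, and T. Lozano-Pérez. Solving the multiple instance problem with axis-parallel rectangles. Artificial Intelligence, 89:31–71, 1997.

[6] S. Andrews, I. Tsochantaridis, and T. Hofmann. Support vector machines for multiple-instance learning. Advances in Neural Information Processing Systems, 2003.

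[7] S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. Journal of Machine Learning Research, 13, 2012.

[8] M.-L. Zhang and Z.-H. Zhou. Multi-instance clustering with applications to multi-instance prediction. Applied Intelligence, 31(1):47–68, 2009.

[9] L. Xu, J. Neufeld, B. Larson, and D. Schuurmans. Maximum margin clustering. Advances in Neural Information Processing Systems, 2005.

[10] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, and O. Weinstein. On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358.

[11] E. Gardner. The space of interactions in neural network models. Journal of Physics A, 21:257–270, 1988.

[12] K. Ball. The complex plank problem. Bulletin of the London Mathematical Society, 33(4):433–442, 2001.

[13] V. Kadets. Weak cluster points of a sequence and coverings by cylinders. arXiv:math/0312131.

[14] K. Bezdek and A. Litvak. Covering convex bodies by cylinders and lattice points by flats. Journal of Geometric Analysis, 19, 2009.

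[15] Y. Zhao. Exploring a planet, revisited. American Mathematical Monthly, 129, 2022.

[16] O. Ortega-Moreno. The complex plank problem, revisited. Discrete & Computational Geometry, 71, 2024.

[17] A. Glazyrin, R. Karasev, and A. Polyanskii. Covering by planks and avoiding zeros of polynomial mappings. International Mathematics Research Notices, 2023.

[18] Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. SIAM Journal on Computing, 42(6), 2013.

[19] M. Dumnicki, B. Harbourne, T. Szemberg, and H. Tutaj-Gasińska. Linear subspaces, symbolic powers and Nagata type conjectures. arXiv:1207.1159.

[20] Z. Nie and A. Y. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. Journal of Combinatorial Theory, Series A, 134, 2015.

[21] R. Schneider. Convex Bodies: The Brunn–Minkowski Theory, second edition. Cambridge University Press, 2014.

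[22] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol. 1, 2001.

[23] C. Borell. The Brunn–Minkowski inequality in Gauss space. Inventiones Mathematicae, 30:207–216, 1975.
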